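# Convex Bandits with Packet Feedback: The Minimax Regret of Proportional Fairness under Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano and Neu cast proportional-fair LTE/WiFi coexistence as Bandit Convex Optimisation (BCO) with slowly changing losses. Their loss is a sum of log-throughputs, which a base station has to infer from individual packets. We ask how much regret this inference costs. We model packets as a Poisson process whose log-rate drifts at speed at most $\alpha$, and determine the minimax regret exponent at every drift scale except $\alpha\asymp1/\ln T$. For $\alpha=T^{-b}$ the regret is, up to logarithmic factors, $T^{\rho(b)}$ with
$$\rho(b)=\max_{k\ge1}\frac{2k-1-k(k-1)b}{3k-1}.$$
As $b$ decreases to zero, this exponent rises from $1/2$ towards $2/3$ through infinitely many phase transitions. It then jumps from $2/3$ to $1$ at $\alpha\asymp1/\ln T$. For constant drift the regret is $T^{1-\Theta(1/\ln\ln T)}$, even in the LTE/WiFi model with one WiFi station. The optimal rates require packet timestamps: with counts alone the minimax regret is $\tilde\Theta(\sqrt T+\alpha^2T)$ for $\alpha\le1$, whatever the batch duration.

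## I. Introduction

In Bandit Convex Optimisation, a player repeatedly picks a point in a convex set, pays the value of an unknown convex loss at that point, and observes only that value. The dependence of the regret on the horizon is now well understood. Regret $\tilde O(\sqrt T)$ is achievable against arbitrarily changing losses, even if the observations carry zero-mean noise [3]–[6].

Cano and Neu [1] brought this framework to wireless networks. In their use case an LTE base station tunes its duty cycle to be proportionally fair to a changing WiFi network, so the loss is minus the sum of the log-throughputs. Their analysis assumes exact loss values and bounds the regret in terms of the deviation between consecutive losses. Their packet-level experiments instead use throughputs averaged over temporal batches, and they leave the choice of the batch duration open.

Drift and measurement interact here. With short batches, the logarithm of the measured throughput is biased by sampling noise. With long batches, it estimates the logarithm of the average throughput, whereas the loss is the average of the logarithm. Both biases depend on the action, so they can move the optimum. This suggests the question we study: *how fast may a network change if proportional fairness is to be learned from packets?*

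We answer it with upper and lower bounds. The $\sqrt T$ rate survives up to drift speed $T^{-1/4}$. Beyond it, the regret is governed by pairs of nearly simultaneous packets, then by triples, and so on, each order giving its own phase. Sublinear regret is possible if and only if $\alpha\le T^{o(1)}$. It is thus possible even when the network changes completely many times between consecutive packets. In contrast, every method based on per-round or per-batch counts has linear regret at any constant drift speed.

Section II gives the model, our algorithm and its guarantees. Section III places LTE/WiFi coexistence in the model. Section IV states the lower bounds, and Section V concludes. The longer proofs are in the appendices.

## II. Bandit Convex Optimisation with Packet Feedback

Let $\mathcal K\subset\mathbb R^d$ be a convex body. Before the game, the environment fixes a rate $s_i(u,x)$ for each link $i=1,\dots,m$, time $u\in[0,T]$ and action $x\in\mathcal K$. Round $t=1,\dots,T$ proceeds as follows:

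- The player picks $x_t\in\mathcal K$, which stays in force during $(t-1,t]$.
- Link $i$ delivers packets as a Poisson process of intensity $s_i(u,x_t)$. Given $x_t$, these processes are independent of each other and of the past.
- The player sees the delivery times on each link. It incurs, but does not see, the loss $f_t(x_t)$, where
$$f_t(x)=-\sum_{i=1}^m\int_{t-1}^t\ln s_i(u,x)\,du .$$

The regret is $R_T=\sum_tf_t(x_t)-\inf_{x\in\mathcal K}\sum_tf_t(x)$. We make two assumptions, with $C\ge1$ and $\alpha>0$ known to the player.

**Assumption 1.** We have $|\ln s_i(u,x)|\le C$, and $-\sum_i\ln s_i(u,\cdot)$ is convex for every $u$.

**Assumption 2.** We have $|\ln s_i(u,x)-\ln s_i(u',x)|\le\alpha|u-u'|$ for all $i,u,u',x$.

Assumption 2 implies $\sup_x|f_t(x)-f_{t+1}(x)|\le m\alpha$, the slow-change condition of [1]. Let $R^*(T,\alpha)$ be the minimax expected regret under both assumptions, and put
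$$A=\alpha\ln T.$$
We assume $T\ge3$. Constants may depend on $d,m,C$, and on $b$ when $\alpha=T^{-b}$. A tilde hides powers of $\ln T$.

Work on BCO, from one-point gradient estimates [2] to the $\sqrt T$ bounds [3]–[6] and their non-stationary versions [7], assumes an exact or unbiased observation of the loss. Hu et al. [8] study biased gradient oracles whose bias–variance trade-off is given in advance. In our problem the best trade-off is what has to be found. Nonlinear objectives are known to make adversarial bandits harder [9], [10], and can force linear regret for Nash social welfare [9]. Those lower bounds also use random environments that look alike to the player, but involve no drift constraint. To our knowledge the present problem has not been studied.

Our tools come from the estimation of integral functionals of a density [11], [12]. We borrow products of Haar kernels from Kerkyacharian and Picard [13], and truncation along a hyperbola from Robins et al. [14]. Polynomial approximation and moment-matched priors follow [16]–[18], and the harmonic-number correction is in the spirit of [19]. For smooth functionals over a fixed Hölder ball, the minimax rate is that of the linear or quadratic term [12], [15]. Our rates, rescaled to the unit interval, have a Lipschitz constant of order $\alpha T$. This grows with the sample size, and terms of every order become dominant in turn.

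We use the following result as a black box.

**Fact 1** (Bakhtiari et al. [6], main theorem and the discussion after it). *Let $F_1,\dots,F_n:\mathcal K\to[0,1]$ be convex. Suppose the player observes its loss plus noise $\xi$ satisfying $\mathbb E\xi=0$ and $\mathbb Ee^{\xi^2}\le2$, conditionally on the past and on its current randomisation. For each $\kappa\in(0,1/2)$ there is an algorithm whose regret is $O(\sqrt n\ln^5(n/\kappa))$ with probability at least $1-\kappa$.*

We call this the *base algorithm*. Theorem 1 of [5] would also serve, with different logarithmic factors.

### A. Batched Optimisation with Timestamp-Corrected Estimates

Fix a link and an action, and consider a window of length $\ell$. We always take $\ell$ or $1/\ell$ to be an integer. Let $\lambda(u)$ be the rate in the window and $\bar\lambda$ its average. Let $p$ be the density $\lambda/\bar\lambda$, with time rescaled to $[0,1]$. The quantity to be estimated is
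$$\frac1\ell\int\ln\lambda(u)\,du=\ln\bar\lambda+\int_0^1\ln p(y)\,dy. \tag{1}$$
The packet count $N$ is Poisson with mean $\ell\bar\lambda$, so it is informative only about the first term. Given $N$, the rescaled timestamps, taken in random order, are independent samples from $p$.

For an integer $K\ge1$, we call $v,w:\{0,1,\dots\}\to[-V,V]$ *count weights of order $K$ and size $V\ge1$* if $w$ vanishes below $K$ and
$$|\mathbb Ev(N)-\ln\bar\lambda|\le e^{-K},\qquad|\mathbb Ew(N)-1|\le e^{-K}$$
for all $\bar\lambda\in[e^{-C},e^C]$.

**Lemma 1.** *Count weights of order $K$ exist (a) with $V=O(\ln\ell)$ if $\ell\ge4e^CK$, and (b) with $V=(K/\ell)^{O(K)}$ if $\ell\le K/2$.*

For the second term of (1) we use the Haar kernels $D_j$, $j\ge0$. Set $D_j(y,y')=2^j$ if $y$ and $y'$ lie in the same half of a dyadic interval of length $2^{-j}$. Set it to $-2^j$ if they lie in opposite halves, and to $0$ otherwise. Put $\beta=2\alpha\ell$. To each tuple $\mathbf j=(j_1,\dots,j_k)$ with $k\ge2$, assign the weight
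$$\omega(\mathbf j)=\beta^k\,2^{-(j_1+\dots+j_k)}.$$

Fix a threshold $\eta$. If $N\ge K$, draw $Y_1,\dots,Y_K$ without replacement from the rescaled timestamps and let
$$G=\sum_{\mathbf j:\,\omega(\mathbf j)>\eta}\frac{(-1)^{k-1}}kG_{\mathbf j},\qquad G_{\mathbf j}=\int_0^1\prod_{r=1}^kD_{j_r}(y,Y_r)\,dy .$$
Under the conditions of Theorem 1 below, this sum is finite and involves only $k\le K$. If $N<K$, let $G=0$. Our estimate of (1) is
$$Z=v(N)+w(N)\,G. \tag{2}$$

> **Algorithm 1.**
>
> **Input parameters:** $\ell$, $K$, count weights $(v,w)$, threshold $\eta$, accuracy $\varepsilon$.
>
> **Initialisation:** Let $B$ be the least multiple of $\lceil\ell\rceil$ with $B\ge\varepsilon^2T$, and let $n=\lfloor T/B\rfloor$. Start the base algorithm with horizon $n$ and $\kappa=\varepsilon^2$.
>
> **For each batch $q=1,\dots,n$:**
> 1. Obtain an action from the base algorithm and play it for $B$ rounds.
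> 2. Draw a link uniformly at random.
> 3. Cut the batch into $B/\ell$ windows. Let $\bar Z$ be the average of (2) over these windows, for that link.
> 4. Let $\hat Z$ be the projection of $\bar Z$ onto $[-C-2,C+2]$.
> 5. Return to the base algorithm a random bit with mean $\frac12-\frac{\hat Z}{4(C+2)}$.
>
> Play arbitrarily in any remaining rounds.

### B. Analysis

Our upper bounds rest on the following theorem. It is proved in Appendix A, along with Lemma 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\theta\in(0,1/2]$ satisfy $\beta^\theta\le\theta/8$, let $\eta\in[e^{-K},1)$, and put*
$$M=\max_{k\ge1}\beta^{k-1}\eta^{-(k-1)/k}.$$
*If $4\eta^{1-\theta}\le\varepsilon\le1/e$ and*
$$\varepsilon^2T\ge32\lceil\ell\rceil V^2\eta^{-2\theta}M\ln(1/\varepsilon), \tag{3}$$
*then Algorithm 1 satisfies $\mathbb ER_T=O\big(T\varepsilon\ln^5(1/\varepsilon)\big)$.*

#### 1) Slowly changing rates

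For $b>0$ define
$$\rho_k(b)=\frac{2k-1-k(k-1)b}{3k-1},\qquad\rho(b)=\max_{k\ge1}\rho_k(b).$$
Since
$$\rho_{k+1}(b)-\rho_k(b)=\frac{1-k(3k+1)b}{(3k-1)(3k+2)},$$
the maximiser moves from $k$ to $k+1$ as $b$ decreases through $1/(k(3k+1))$. Also $\rho(b)\to2/3$ as $b\to0$.

**Corollary 1.** *If $\alpha=T^{-b}$ with $b>0$ fixed, then $R^*(T,\alpha)=\tilde O(T^{\rho(b)})$. If $A\to0$, then $R^*(T,\alpha)\le T^{2/3+o(1)}$.*

*Proof.* Take $K=\lceil\ln T\rceil$, $\ell=\lceil4e^CK\rceil$ and the weights of Lemma 1(a). In both cases $\beta=\Theta(A)\to0$. Set
$$\theta=\frac{2\ln\ln(1/\beta)}{\ln(1/\beta)},\qquad\eta=\max_{k\ge1}\Big(\frac{\beta^{k-1}}T\Big)^{\frac k{3k-1}},\qquad\varepsilon=\eta^{1-\theta}\ln^2T .$$
For large $T$ we have $\theta\le1/2$ and $\beta^\theta=\ln^{-2}(1/\beta)\le\theta/8$. The definition of $\eta$ gives $T^{-1/2}\le\eta\le T^{-1/3}$ and $M\le\eta^2T$. As $\ell V^2\ln T=o(\ln^4T)$, Theorem 1 applies and gives regret $O(T\eta^{1-\theta}\ln^7T)$. The second claim follows because $\theta\to0$.

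For the first claim, write $\beta=T^{-b'}$, where $b'=b-O(\ln\ln T/\ln T)$. Since $\rho$ is Lipschitz near $b$, we get $T\eta=T^{\rho(b')}=\tilde O(T^{\rho(b)})$. Finally, $\eta^{-\theta}\le T^{\theta/2}=(b'\ln T)^{1/b'}$. ∎

The batch duration used for $\alpha=T^{-b}$ is $B=\tilde\Theta(T^{2\rho(b)-1})$.

#### 2) Quickly changing rates

**Corollary 2.** *There are constants $A_0,c>0$ such that $R^*(T,\alpha)=O(T^{1-c/\ln A})$ whenever $A\ge A_0$.*

*Proof.* Let $\ell$ be the largest allowed length not exceeding $1/(512\alpha)$. Then $\ell\ge1/(1024\alpha)$ and $\beta\le1/256$, so we may take $\theta=1/2$. For a small constant $\nu$, set
$$K=\lfloor\nu\ln T/\ln A\rfloor,\qquad\eta=e^{-K},\qquad\varepsilon=4e^{-K/2}.$$
We claim regret $O(Te^{-K/4})$, which proves the corollary. The claim is trivial for bounded $K$, so assume that $K$, and hence $T$, is large.

The ratio $K/\ell$ lies between $256\nu A/\ln A$ and $1024\nu A/\ln A$. It therefore lies in $[2,A]$ if $A_0$ is large enough given $\nu$. Lemma 1(b) gives $V=A^{O(K)}=T^{O(\nu)}$. Moreover $M\le1/\eta\le T^\nu$ and $\lceil\ell\rceil\le\ln T$. Thus (3) holds for small $\nu$, and the regret is $O(Te^{-K/2}K^5)$. ∎

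#### 3) Packet counts only

Let $R^*_{\rm count}(T,\alpha)$ be the minimax regret when the player sees only the number of packets per link and round. This covers every method that measures throughput over batches of rounds, including that of [1], even with adaptive batch durations.

**Corollary 3.** *$R^*_{\rm count}(T,\alpha)=\tilde O(\sqrt T+\alpha^2T)$.*

This bound is attained by dropping $G$ from (2). The details are at the end of Appendix A.

## III. Application to LTE/WiFi Coexistence

### A. Scope

We use the throughput formulas of [1], which come from [20], for a fixed set of WiFi stations. We read them as the intensities of packet deliveries. The Poisson law is our modelling assumption: it retains the randomness of deliveries but ignores the details of channel access.

### B. Formulation with Packet Feedback

The base station is active for time $T_{\rm on}$ and silent for a mean time $\bar T_{\rm off}$. The throughputs are
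$$s_{\rm LTE}=r\,\frac{T_{\rm on}-c_2}{T_{\rm on}+\bar T_{\rm off}},\qquad s_{{\rm wifi},j}=\bar s_j\,\frac{\bar T_{\rm off}-c_1}{T_{\rm on}+\bar T_{\rm off}}.$$
Here $r$ is the LTE data rate, $\bar s_j$ is the throughput of station $j$ without LTE, and $c_1,c_2$ are airtimes lost to collisions.

The action in [1] is $\ln(\bar T_{\rm off}-c_1)$, which presumes that $c_1$ is known. We let $c_1$ drift, and use the duty cycle $x=T_{\rm on}/(T_{\rm on}+\bar T_{\rm off})$ instead. Then
$$s_{\rm LTE}=r\Big(1-\frac{c_2}{T_{\rm on}}\Big)x,\qquad s_{{\rm wifi},j}=\bar s_j\Big(1-\Big(1+\frac{c_1}{T_{\rm on}}\Big)x\Big). \tag{4}$$
Both are affine in $x$, so the loss is convex for all parameter values. Assumption 1 holds whenever the rates stay bounded away from zero and infinity on $\mathcal K$. Assumption 2 is a speed limit on the parameters. Corollaries 1–3 then apply.

## IV. Performance Limits

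The following bounds are proved in Appendix B.

**Theorem 2.** *For every $\mathcal K$, $m\ge1$ and $C\ge1$:*

*(a) If $\alpha=T^{-b}$ with $b>0$ fixed, then $R^*(T,\alpha)=\Omega(T^{\rho(b)})$.*

*(b) There are constants $A_0,c'$ such that $R^*(T,\alpha)=\Omega(T^{1-c'/\ln A})$ whenever $A\ge A_0$.*

*(c) If $\alpha\le1$, then $R^*_{\rm count}(T,\alpha)=\Omega(\sqrt T+\alpha^2T)$.*

*Parts (a) and (b) hold even when all losses are affine in $x$.*

**Theorem 3.** *A bound of the form in Theorem 2(b) holds within the model (4), with one WiFi station, $\mathcal K=[1/4,2/5]$, $C=2$, and only $\bar s_1$ and $c_1$ varying in time.*

The intuition for (a) is as follows. A fluctuation of size $a$ fits into a time cell of length $\tau=a/\alpha$. It can tilt the loss by about $a^k$ while leaving all packet correlations of order below $k$ unchanged. Roughly $T\tau^{k-1}$ cells contain $k$ packets, and each carries information of order $a^{2k}$. The tilt stays hidden up to $Ta^{2k}\tau^{k-1}=1$, at which point $Ta^k=T^{\rho_k(b)}$.

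**Corollary 4.** *If $\alpha=T^{-o(1)}$ and $A\to0$, then $R^*(T,\alpha)=T^{2/3+o(1)}$. If $A\to\infty$, then $R^*(T,\alpha)=T^{1-o(1)}$. Moreover, $R^*(T,\alpha)=o(T)$ if and only if $\alpha\le T^{o(1)}$.*

*Proof.* The function $R^*$ is nondecreasing in $\alpha$. For the first claim, combine Corollary 1 with Theorem 2(a) for arbitrarily small $b$. The other claims follow from Corollary 2 and Theorem 2(b). ∎

The table collects the rates. Its first four rows omit logarithmic factors.

| Drift speed $\alpha$ | With timestamps | Counts only |
|---|---|---|
| $T^{-b}$, $b\ge\frac14$ | $T^{1/2}$ | $T^{1/2}$ |
| $T^{-b}$, $\frac1{14}\le b\le\frac14$ | $T^{(3-2b)/5}$ | $T^{1-2b}$ |
| $T^{-b}$, $\frac1{30}\le b\le\frac1{14}$ | $T^{(5-6b)/8}$ | $T^{1-2b}$ |
| $T^{-b}$, $\frac1{52}\le b\le\frac1{30}$ | $T^{(7-12b)/11}$ | $T^{1-2b}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $(\ln T)^{-\gamma}$, $\gamma>1$ | $T^{2/3+o(1)}$ | $\Omega(T/\ln^{2\gamma}T)$ |
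| $(\ln T)^{-\gamma}$, $0\le\gamma<1$ | $T^{1-\Theta(1/\ln\ln T)}$ | $\Omega(T/\ln^{2\gamma}T)$ |
| $T^{\gamma}$, $\gamma>0$ | $\Theta(T)$ | $\Theta(T)$ |

## V. Final Remarks

With unbiased loss values, BCO has regret $\tilde O(\sqrt T)$ however fast the losses change. With packet feedback, the drift speed determines the regret exponent. Once the drift exceeds $T^{-1/4}$, tuning the batch duration no longer gives the best rate, and the timing of packets within a batch has to be used.

Our results are asymptotic. Algorithm 1 needs a bound on $\alpha$, its constants are large, and we have not evaluated it in simulation. We have not determined the exponent when $\alpha\ln T$ tends to a positive constant. Theorem 2(a) uses the fact that actions are held for a whole round. It also concerns general convex losses, so the family (4) may admit better rates under polynomially slow drift.

## Appendix A. The Proof of Theorem 1

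### Count weights

*Proof of Lemma 1.* (a) Let $\Lambda=\ell\bar\lambda\ge4K$ and $n_0=\lceil3e^C\ell\rceil\ge3\Lambda$. With $\gamma_E$ denoting Euler's constant, take
$$v(N)=\sum_{i=1}^{\min(N,n_0)}\frac1i-\gamma_E-\ln\ell,\qquad w(N)=\mathbf 1\{N\ge K\}.$$
The identity $\sum_{i\le N}1/i=\int_0^1\frac{1-y^N}{1-y}dy$ gives
$$\mathbb E\sum_{i\le N}\frac1i=\int_0^\Lambda\frac{1-e^{-y}}y\,dy=\ln\Lambda+\gamma_E+\int_\Lambda^\infty\frac{e^{-y}}y\,dy .$$
The last integral is at most $e^{-\Lambda}$. Truncating at $n_0$ changes the mean by at most $\mathbb E2^{N-n_0}=e^\Lambda2^{-n_0}\le e^{-\Lambda}$. So the bias of $v$ is at most $2e^{-4K}\le e^{-K}$. Also
$$\mathbb P(N<K)\le2^K\mathbb E2^{-N}=2^Ke^{-\Lambda/2}\le e^{-K}.$$

(b) Consider the complex disc with centre $e^C$ and radius $e^C-e^{-C}/2$. On it, $e^{\ell z}\ln z$ and $e^{\ell z}z^{-K}$ are analytic and bounded by $e^{O(K)}$. The interval $[e^{-C},e^C]$ lies in a strictly smaller concentric disc. By Cauchy's estimates, the Taylor polynomials $P_1,P_2$ of some degree $O(K)$ approximate the two functions within $e^{-(C+1)K}$ on this interval. Their coefficients in the monomial basis are at most $e^{O(K)}$ in absolute value.

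Writing $[z^i]$ for the coefficient of $z^i$, take
$$v(i)=i!\,\ell^{-i}\,[z^i]P_1(z),\qquad w(i)=i!\,\ell^{-i}\,[z^i]\big(z^KP_2(z)\big).$$
Then $\mathbb Ev(N)=e^{-\ell\bar\lambda}P_1(\bar\lambda)$ and $\mathbb Ew(N)=e^{-\ell\bar\lambda}\bar\lambda^KP_2(\bar\lambda)$, which have the required accuracy. The weights vanish unless $i=O(K)$. In that range $i!\,\ell^{-i}\le(K/\ell)^{O(K)}$, because $K/\ell\ge2$. ∎

### From window estimates to regret

A biased estimate need not have a convex mean, so Fact 1 does not apply directly. We deal with this by a change of measure.

**Lemma 2.** *Run Algorithm 1 with any, possibly randomised, statistic $Z$ of a single window. Suppose that $\mathbb EZ$ is always within $\varepsilon\le1/e$ of (1), and that $|Z|\le W$ and $\mathbb EZ^2\le W$ for some $W\ge1$. If $\varepsilon^2T\ge8\lceil\ell\rceil W\ln(1/\varepsilon)$, then $\mathbb ER_T=O(T\varepsilon\ln^5(1/\varepsilon))$.*

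*Proof.* We have $B\le2\varepsilon^2T$ and $1\le n\le\varepsilon^{-2}$. Given the action and the link, a batch has $B/\ell\ge8W\ln(1/\varepsilon)$ independent windows. For $y\ge1$, Bernstein's inequality gives
$$\mathbb P(|\bar Z-\mathbb E\bar Z|>y)\le2\exp\Big(-\frac{(B/\ell)\,y^2}{2W+4Wy/3}\Big)\le2\varepsilon^{2y}.$$
As $|\mathbb E\bar Z|\le C+1$, it follows that $\mathbb E|\hat Z-\bar Z|\le\int_1^\infty2\varepsilon^{2y}dy\le\varepsilon$.

Define the convex functions
$$F_q(x)=\frac12+\frac1{4(C+2)mB}\sum_{t\in\text{batch }q}f_t(x)\in\Big[\frac14,\frac34\Big].$$
Given the past and the action $x$, the bit returned in batch $q$ has mean within $2\varepsilon/(4(C+2))\le\varepsilon/6$ of $F_q(x)$.

Let $P$ be the joint law of the bits and the base algorithm's randomness. Let $Q$ be the corresponding law when each bit has mean exactly $F_q(x)$. Under $Q$ the noise is centred and bounded by $3/4$, and $e^{9/16}<2$. By Fact 1, the regret on $(F_q)$ is $O(\sqrt n\ln^5(1/\varepsilon))$ outside an event $E$ with $Q(E)\le\varepsilon^2$.

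The conditional $\chi^2$-divergence of each bit is at most $(\varepsilon/6)^2/(3/16)\le\varepsilon^2$. Hence $\mathbb E_Q(dP/dQ)^2\le(1+\varepsilon^2)^n\le e$, and Cauchy–Schwarz gives $P(E)\le\sqrt e\,\varepsilon$. Rescaling, and adding the fewer than $B$ leftover rounds, we obtain
$$\mathbb ER_T=O\big(B\sqrt n\ln^5(1/\varepsilon)+Bn\varepsilon+B\big).$$
The claim follows from $Bn\le T$ and $B\le2\varepsilon^2T$. ∎

### Bias and variance of the corrected estimate

*Proof of Theorem 1.* The hypothesis on $\theta$ implies $\beta\le1/256$. The function $\ln p$ is $\alpha\ell$-Lipschitz and $p$ takes the value $1$. So $p\le2$, the function $p$ is $\beta$-Lipschitz, and $|p-1|\le\beta$. Since $h-h^2\le\ln(1+h)\le h$ for $|h|\le1/2$,
$$\Big|\int_0^1\ln p\Big|\le\beta^2. \tag{5}$$

Let $d_j(y)=\int D_j(y,y')p(y')\,dy'$. This is the difference between the averages of $p$ over the dyadic intervals of lengths $2^{-j-1}$ and $2^{-j}$ that contain $y$. Therefore $|d_j|\le\beta2^{-j}$, and $p-1=\sum_{j\ge0}d_j$ uniformly. Using $1-2^{-\theta}\ge\theta/2$, we have
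$$\sum_{\mathbf j}2^k\omega(\mathbf j)^\theta=\sum_{k\ge2}\Big(\frac{2\beta^\theta}{1-2^{-\theta}}\Big)^k\le\sum_{k\ge2}2^{-k}\le1 .$$
Comparing each weight with $\eta$ gives
$$\sum_{\omega(\mathbf j)\le\eta}\omega(\mathbf j)\le\eta^{1-\theta},\qquad\sum_{\omega(\mathbf j)>\eta}2^k\le\eta^{-\theta}. \tag{6}$$
A retained tuple satisfies $\beta^k>\eta\ge e^{-K}$, so its length is less than $K$.

*Bias.* Condition on any value of $N\ge K$, and write $\mathbb E'$ for this conditional expectation. The $Y_r$ are then independent with density $p$. Thus $\mathbb E'G_{\mathbf j}=\int\prod_rd_{j_r}$, which does not depend on $N$ and has absolute value at most $\omega(\mathbf j)$. Expanding the logarithm and using $\int(p-1)=0$ gives the absolutely convergent series
$$\int_0^1\ln p=\sum_{\mathbf j}\frac{(-1)^{k-1}}k\int_0^1\prod_{r=1}^kd_{j_r}.$$
By (6), $|\mathbb E'G-\int\ln p|\le\eta^{1-\theta}$. Now $\mathbb EZ=\mathbb Ev(N)+\mathbb Ew(N)\,\mathbb E'G$. Using (5), the bias of $Z$ is at most
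$$e^{-K}+2\eta^{1-\theta}+e^{-K}\beta^2\le4\eta^{1-\theta}\le\varepsilon .$$

*Size.* We have $|D_j|\le2^j$, and $|D_j|$ integrates to one in either variable. In $G_{\mathbf j}$, integrate the factor with the largest $j_r$ and bound the other factors uniformly. For a retained tuple this gives
$$|G_{\mathbf j}|\le2^{\sum_rj_r-\max_rj_r}\le\big(2^{\sum_rj_r}\big)^{1-1/k}\le(\beta^k/\eta)^{1-1/k}\le M .$$
Independence and $p\le2$ give $\mathbb E'|G_{\mathbf j}|\le2^k$. By (6), $|G|\le\eta^{-\theta}M$ and $\mathbb E'|G|\le\eta^{-\theta}$, so $\mathbb E'G^2\le\eta^{-2\theta}M$.

Both $|Z|$ and $\mathbb EZ^2$ are therefore at most $W=4V^2\eta^{-2\theta}M$. Lemma 2 completes the proof. ∎

*Proof of Corollary 3.* Take $K,\ell,v$ as in Corollary 1, and let $Z=v(N)$. This uses only per-round counts, since $\ell$ is an integer. Put $\varepsilon=(T^{-1/2}+\alpha^2)\ln^3T$. We may assume that $T$ is large and $\varepsilon\le1/e$, as the claim is otherwise trivial. Then $\beta^2=O(\varepsilon/\ln T)$, so (5) holds and the bias is at most $e^{-K}+\beta^2\le\varepsilon$. Apply Lemma 2 with $W=V^2$. ∎

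## Appendix B. The Proofs of Theorems 2 and 3

We draw the environment at random before the game, using a uniform sign $H\in\{-1,1\}$. The worst-case regret is at least the average regret. Only one link will have an unknown rate. The player can simulate the other links, so we count them as part of its private randomness.

### An environment with a hidden tilt

Fix an integer $k\ge2$, numbers $0<\delta\le a\le1/4$, and a length $\tau$ with $12a/\alpha\le\tau\le T$. Fix also a continuous map $z:\mathcal K\to[-1,1]$, and let $\phi(y)$ be either $e^y$ or $1+y$.

Cut time into $\lfloor T/\tau\rfloor$ consecutive cells of length $\tau$, which cover at least half of the horizon. On each cell define two piecewise linear functions of time:

- The trapezoid $\chi$ vanishes at the ends of the cell and equals $1$ on its middle half.
- The tent $\psi$ is supported on the middle half and equals $1$ at the centre.

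Both are $4/\tau$-Lipschitz, and $\psi$ has integral $\tau/4$. Each cell has parameters $\xi\in[-1,1]$ and $\sigma\in\{-1,0,1\}$, and the rate in the cell is
$$s(u,x)=\big(1-a\xi\chi(u)\big)\,\phi\big(\delta\sigma\psi(u)z(x)\big). \tag{7}$$
After the last cell we set $\xi=\sigma=0$. We have $|\ln s|\le1$ and $|s-1|\le3a$. The function $\ln s$ is Lipschitz in $u$ with constant $\frac4\tau\cdot\frac{2a}{1-a}\le\alpha$.

Given $H$, the parameters of different cells are independent, with the following law $\pi_H$. With probability $1/2$, set $\xi=\sigma=0$. Otherwise let $\xi=\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi]$, and let $\sigma=\pm1$ have conditional mean $Hg(\xi)$, where
$$g(\cos\vartheta)=\frac{\cos((k-1)\vartheta)}{2(1-a\cos\vartheta)}\in[-1,1].$$
The Fourier series of the Poisson kernel gives $\mathbb E[\sigma\mid H]=H\mu$, with
$$\mu=\frac1{4\sqrt{1-a^2}}\Big(\frac a{1+\sqrt{1-a^2}}\Big)^{k-1}\ge\frac14\Big(\frac a2\Big)^{k-1}. \tag{8}$$

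Let $\hat\sigma(u)$ be the conditional mean of the $\sigma$ in force at time $u$, given the player's private randomness and all earlier rounds.

**Lemma 3.** *Put $\Delta^2=\frac T\tau e^{9a^2\tau}\frac{(9a^2\tau)^k}{k!}$. For every player and every $u$,*
$$\mathbb E|\hat\sigma(u)|\le\Delta+3\delta\tau.$$
*If $1/\tau$ is an integer, then also $\mathbb E|\hat\sigma(u)|\le\mu\Delta$.*

*Proof. Step 1: moments of order below $k$ agree.* Take $n<k$ pairs $(u_r,x_r)$ with all $u_r$ in one cell. By (7), $\prod_rs(u_r,x_r)=\Pi(\xi)\Phi(\sigma)$, where $\Pi(\xi)=\prod_r(1-a\xi\chi(u_r))$. The part of its $\pi_H$-mean that depends on $H$ is
$$\tfrac H4\big(\Phi(1)-\Phi(-1)\big)\,\mathbb E_\vartheta[g(\xi)\Pi(\xi)].$$
If $\Phi(1)\ne\Phi(-1)$, then $\psi(u_r)\ne0$ for some $r$, and so $\chi(u_r)=1$. In that case $\Pi(\xi)/(1-a\xi)$ is a polynomial of degree at most $k-2$ in $\cos\vartheta$, which is orthogonal to $\cos((k-1)\vartheta)$. Hence the mean never depends on $H$. By expansion, the same holds for $\prod_r(s(u_r,x_r)-1)$.

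*Step 2: the sign $H$ is hidden.* Fix a cell, identified with $(0,\tau]$. Condition on the private randomness and on all deliveries before the cell. The action $x(u)$ is then a predictable function of the counting process $N(u)$ in the cell. Put $h(u)=s(u,x(u))-1$ and $\tilde N(u)=N(u)-u$. Let $\mathbb E_0$ denote expectation under the unit-rate Poisson law.

For fixed $(\xi,\sigma)$, the likelihood ratio with respect to that law is
$$\mathcal L(u)=e^{-\int_0^uh}\prod_{\text{deliveries }u'\le u}(1+h(u'))=1+\int_0^u\mathcal L(u'-)h(u')\,d\tilde N(u').$$
Define $\mathcal R_0=\mathcal L$ and $\mathcal R_n(u)=\int_0^u\mathcal R_{n-1}(u'-)h(u')\,d\tilde N(u')$. Iterating the last identity gives, path by path,
$$\mathcal L(\tau)=1+\sum_{n=1}^{k-1}\int_{u_1<\dots<u_n}\prod_{r=1}^nh(u_r)\,d\tilde N(u_r)+\mathcal R_k(\tau). \tag{9}$$

All these processes are square integrable, because $\mathcal L\le e^\tau2^{N(\tau)}$. The isometry for compensated Poisson integrals and $|h|\le3a$ give
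$$\mathbb E_0\mathcal L(u)^2\le1+9a^2\!\int_0^u\mathbb E_0\mathcal L^2,\qquad\mathbb E_0\mathcal R_n(u)^2\le9a^2\!\int_0^u\mathbb E_0\mathcal R_{n-1}^2 .$$
By Grönwall's inequality and induction,
$$\mathbb E_0\mathcal R_k(\tau)^2\le e^{9a^2\tau}(9a^2\tau)^k/k!=\Delta^2\tau/T.$$

Given $H$, the deliveries in the cell have density $\bar{\mathcal L}_H=\int\mathcal L(\tau)\,d\pi_H$. This is at least $1/2$, owing to the atom at $\xi=\sigma=0$. For a fixed path $N$, the actions do not depend on $(\xi,\sigma)$. By Step 1, every term of (9) except the last therefore has the same mean under $\pi_1$ and $\pi_{-1}$. Thus
$$\bar{\mathcal L}_1-\bar{\mathcal L}_{-1}=\int\mathcal R_k(\tau)\,d(\pi_1-\pi_{-1}).$$

The measure $|\pi_1-\pi_{-1}|$ has mass at most $1$. By Minkowski's inequality, the $\chi^2$-divergence of the two conditional laws is at most $2\Delta^2\tau/T$, and so is their Kullback–Leibler divergence. Apply the chain rule over the cells, followed by Pinsker's inequality. The laws of the player's whole information under $H=\pm1$ are then within total variation distance $\Delta$. Consequently,
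$$\mathbb E[HS]\le\Delta\quad\text{for every function } S \text{ of that information with }|S|\le1. \tag{10}$$

*Step 3: the current $\sigma$ is hidden.* Let $S$ be the sign of $\hat\sigma(u)$, so that $\mathbb E|\hat\sigma(u)|=\mathbb E[\sigma S]$. Let $\mathcal G$ consist of the private randomness and the deliveries before the cell containing $u$. Given $H$, the parameters of this cell are independent of $\mathcal G$.

If $1/\tau$ is an integer, the cell lies within one round. Then $S$ is a function of $\mathcal G$, and $\mathbb E[\sigma S]=\mu\,\mathbb E[HS]\le\mu\Delta$.

In general, let $S_\pm=\mathbb E[S\mid\mathcal G,\xi,\sigma=\pm1]$. Further conditioning on $H$ does not change these quantities, so
$$\mathbb E[\sigma S]=\tfrac14\,\mathbb E\big[\mathbb E_\vartheta(S_+-S_-)\big]+\tfrac14\,\mathbb E\big[H\,\mathbb E_\vartheta\big(g(\xi)(S_++S_-)\big)\big].$$
The second term is at most $\Delta$ by (10). For the first, couple the games with $\sigma=1$ and $\sigma=-1$ by thinning a common Poisson process. Until their deliveries first differ, their actions agree and their rates differ by at most $3\delta$. So they differ within the cell with probability at most $3\delta\tau$, and $|S_+-S_-|\le6\delta\tau$. ∎

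### Proof of Theorem 2

Let $z$ be an affine map of $\mathcal K$ onto $[-1,1]$, and give all links but one the rate $1$.

First consider the stationary rate $e^{Haz(x)}$ with $a=1/(4\sqrt T)$. The Kullback–Leibler divergence between $H=\pm1$ is at most $e^a(e^a-e^{-a})^2\le6a^2$ per round. The total variation distance is thus at most $1/2$. Against a point with $z(x)=H$, the expected regret is at least $aT/2=\sqrt T/8$. This bound holds for every $\alpha$.

For (a) and (b), use (7) with $\phi(y)=e^y$. The instantaneous loss is $-\delta\sigma\psi(u)z(x)$ plus a term that does not depend on $x$. Compare with a point having $z(x)=H$. Since $\mathbb E[\sigma H]=\mu$ and $\mathbb E[\sigma z(x(u))]\le\mathbb E|\hat\sigma(u)|$, we get
$$\sup_u\mathbb E|\hat\sigma(u)|\le\frac\mu2\quad\Longrightarrow\quad\mathbb ER_T\ge\delta\Big\lfloor\frac T\tau\Big\rfloor\frac\tau4\cdot\frac\mu2\ge\frac{\delta\mu T}{16}. \tag{11}$$

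*(a)* Let $k$ attain $\rho(b)$. The case $k=1$ is the $\sqrt T$ bound above, so let $k\ge2$. Put $a_*=(\alpha^{k-1}/T)^{1/(3k-1)}$ and $\tau_*=a_*/\alpha$. Then
$$Ta_*^{2k}\tau_*^{k-1}=1,\qquad Ta_*^k=T^{\rho(b)}\ge\sqrt T,$$
and hence $\tau_*\le1$. Choose $\tau=1/\lceil1/\tau_*\rceil$ and $a=\delta=\alpha\tau/12$, so that $a\in[a_*/24,a_*/12]$. This gives
$$\Delta^2\le e\,9^kTa^{2k}\tau^{k-1}\le e\,16^{-k}\le1/4 .$$
Lemma 3, (8) and (11) yield $\mathbb ER_T=\Omega(Ta_*^k)=\Omega(T^{\rho(b)})$.

*(b)* Fix a constant $\nu\in(0,1/2]$ and choose
$$a=\frac14,\qquad\tau=\frac3\alpha,\qquad k=1+\Big\lceil\frac{4\ln T}{\ln A}\Big\rceil,\qquad\delta=\frac{\nu\mu^2}{6k}.$$
For $A\ge3$ we have $\tau\le T$, $\tau/k\le(\ln A)/A\le A^{-1/2}$ and $T\le A^{(k-1)/4}$. Using $k!\ge(k/e)^k$ and $k\ge2$,
$$\Delta^2\le Te^{2k}(\tau/k)^{k-1}\le e^{2k}A^{-(k-1)/4}\le(eA^{-1/16})^{2k}.$$
By (8), $\mu\ge8^{-k}$. So $\Delta\le\nu\mu^2/2$ once $A$ exceeds a constant depending on $\nu$. Also $3\delta\tau\le\nu\mu^2/2$. By Lemma 3 and the choice of $k$,
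$$\mathbb E|\hat\sigma(u)|\le\nu\mu^2,\qquad\delta\le\nu\mu^2,\qquad\delta\mu\ge e^{-O(k)}=\Omega\big(T^{-O(1/\ln A)}\big). \tag{12}$$
Now apply (11).

*(c)* Take the rate $1+y\sin(2\pi u)$, where $y=a(1+Hz(x))/2$ and $a=\alpha/8$. It is affine in $x$ and its logarithm drifts at speed at most $2\pi a/(1-a)\le\alpha$, so both assumptions hold. Every per-round count is Poisson with mean $1$, so the actions are independent of $H$. The loss in a round is
$$-\frac12\int_0^1\ln\big(1-y^2\sin^2(2\pi u)\big)\,du\ge\frac{y^2}4 .$$
Its mean over $H$ is at least $a^2/16$, while a point with $z(x)=-H$ has loss zero. Combining this with the $\sqrt T$ bound proves (c). ∎

### Proof of Theorem 3

Use the parameters from part (b), with $\nu$ to be fixed below, and write $\zeta=\delta\sigma\psi(u)$. In (4) set
$$r(1-c_2/T_{\rm on})=1,\qquad\bar s_1=1-a\xi\chi(u),\qquad c_1/T_{\rm on}=\tfrac12-\zeta .$$
The LTE rate is $x$, which is known. The WiFi rate is $1-3x/2$ times the rate (7), with $\phi(y)=1+y$ and $z(x)=x/(1-3x/2)\in[0,1]$. Both assumptions hold with $C=2$. The WiFi deliveries can be simulated from those of (7) by thinning, so (12) remains valid.

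Up to a term that does not depend on $x$, the instantaneous loss is
$$U(x,\zeta)=-\ln x-\ln\big(1-(\tfrac32-\zeta)x\big).$$
We have $\partial_xU(\frac13,\zeta)=-6\zeta/(\frac32+\zeta)=-4\zeta+O(\delta^2)$, and $2\le\partial_x^2U\le O(1)$ on $\mathcal K$. Put $y=x-\frac13$. For an absolute constant $L\ge1$,
$$-4\zeta y-L\delta^2|y|+y^2\;\le\;U(x,\zeta)-U(\tfrac13,\zeta)\;\le\;-4\zeta y+L\delta^2|y|+Ly^2 .$$

For the player, condition on its information and minimise the left side over $y$. By (12), its expected loss per unit time, relative to the action $1/3$, is at least
$$-\tfrac14\,\mathbb E\big(4\delta|\hat\sigma(u)|+L\delta^2\big)^2\ge-9L^2\nu\mu^2\delta^2 .$$

For the comparator take $y=H\mu\delta/(4L)$. This gives a point of $\mathcal K$, since $|y|\le1/16$. By the right side, its expected total loss relative to the action $1/3$ is at most
$$T\Big(-\frac{\mu^2\delta^2}{8L}+\frac{\mu\delta^3}4+\frac{\mu^2\delta^2}{16L}\Big)\le-T\mu^2\delta^2\Big(\frac1{16L}-\frac\nu4\Big).$$

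With $\nu=1/(320L^3)$, the two bounds give $\mathbb ER_T\ge T\mu^2\delta^2/(32L)$. By (12) this is $\Omega(T^{1-O(1/\ln A)})$. ∎
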